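# On the Price of Byzantine Clients in Personalized Federated Learning: Accuracy, Robustness, and Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalization is a standard way to reconcile accuracy, robustness, and fairness in federated learning (FL). Existing guarantees concern particular methods, attacks, or forms of heterogeneity. In this paper, we determine how much accuracy robustness must cost. We work in federated linear regression with $d$ parameters, in units where local training has risk $d$. The distribution of the clients' models is arbitrary, and only a fraction $\alpha$ of the clients is honest. We prove that *every* personalization algorithm has a robust counterpart whose risk under attack exceeds the attack-free risk of the original by at most
$$d\cdot\operatorname{erf}\Big(\frac{\log(1/\alpha)}{2\sqrt d}\Big)+O(\sqrt d).$$
The counterpart does not know $\alpha$, and the number of honest clients it needs is larger only by logarithmic factors. A lower bound matches this formula up to $O(\sqrt d)$ for all $\alpha$ and $d$. For a small fraction $\varepsilon$ of attackers, the price has exact order $\varepsilon\sqrt{d\log(1/\varepsilon)}$. Hence no dimension-free guarantee is possible, yet the price is negligible relative to local training if and only if $\log(1/\alpha)=o(\sqrt d)$. The same formula, at $\alpha\beta$, is the price of also protecting every minority that forms a fraction $\beta$ of the honest clients.

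**Index Terms:** Federated learning, personalization, heterogeneity, Byzantine robustness, fairness, empirical Bayes.

## I. Introduction

Federated learning lets clients with little data benefit from the data of others. It faces two obstacles that are hard to tell apart: honest clients differ from one another, and malicious clients may send anything. Discarding unusual messages hurts honest minorities, while trusting them helps attackers.

Personalized federated learning (PFL) addresses both by giving each client its own model. Li et al. [2] and Lin et al. [3] showed that it can improve robustness and fairness together. Zhu et al. [1] proposed the ADMM-based method FLAME. In federated linear regression, they compared it with Ditto [2] and pFedMe [4] under three attacks. They also stressed that one federation may contain several kinds of heterogeneity, and they tested a model selection strategy with up to 80% malicious clients.

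However, such comparisons do not reveal what is achievable. All three methods pull every client toward one global model. For clustered, low-rank, sparse, or mixed populations, other methods can be far more accurate. This suggests a basic question.

> Take any personalization algorithm and any honest population. How much of the algorithm's accuracy can be retained when most clients are malicious?

We answer this question in the regression model of [1], [3]. Let $\Pi_d(\alpha)$ be the worst-case increase in risk that is needed to make an algorithm robust (Definition 2), and put
$$\Psi(\alpha):=d\cdot\operatorname{erf}\Big(\frac{\log(1/\alpha)}{2\sqrt d}\Big)\le\sqrt{d/\pi}\,\log(1/\alpha).$$
We prove that $\Pi_d(\alpha)=\Psi(\alpha)+O(\sqrt d)$.

The server cannot identify the honest clients, and it does not need to. It only has to forecast the next message, because a good forecast nearly dominates $\alpha$ times the honest message distribution. We convert this domination into a sharp bound on estimation error. The lower bounds come from populations arranged as random codes near their decoding threshold.

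Our contributions are the following:

- We show that every PFL algorithm can be made robust to any fraction of attackers, with finitely many clients and no assumption on heterogeneity (Theorems 1 and 2).
- We prove matching lower bounds, both for a malicious majority and for few attackers (Theorem 3).
- For bounded models, we extend the guarantees to attackers who see all honest training data (Theorem 4).
- We determine the joint price of robustness and fairness to minorities, and give an explicit one-round algorithm that attains it in large federations (Propositions 1 and 2).

Section II reviews related work and Section III gives preliminaries. Section IV formulates the problem and the method, Section V states the results, and Section VI concludes. Proofs are in the appendices.

## II. Related Work

**Robustness and fairness in PFL.** The analyses in [1]–[3] treat regularized linear estimators under specified attacks. Allouah et al. [5] allow arbitrary attacks by fewer than half of the clients. They interpolate between local and global objectives, and their error grows with heterogeneity. Toso et al. [6] remove this bias when the clients share a representation. Our benchmark is an arbitrary algorithm on an arbitrary population.

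**Learning with an untrusted majority.** Charikar et al. [7] use trusted data to select from a list of candidates. Christiano [8] lets every subset of users compete with the best fixed expert when losses are observed. Ben-David et al. [9] make distribution learners robust by running them on subsets of the sample. We borrow the idea of enumerating possible honest subsets. Here losses are not observed. Holding out local data is also costly, since changing the noise variance by a factor $1+O(d^{-1/2})$ can change the optimal risk by order $d$. Theorem 4 adapts the subsampling idea of [10], [11].

**Empirical Bayes and shrinkage.** Jiang and Zhang [12] and Chen and Wu [13] bound the regret of a misspecified Bayes rule by a Hellinger distance. Under a malicious majority that distance need not be small. Koenker and Gu [14] study protection against a misspecified prior or noise law. Our kernel rule descends from Stein's superharmonic method [15] and George's multiple shrinkage [16].

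**Information theory.** Verdú [17] expresses relative entropy as an integral of mismatched estimation error over all noise levels, whereas we need a bound at one level. Our lower bounds build on the jump in the estimation error of random codes [18] and on the Gaussian width of the decoding threshold [19]. Smoothing for a time of order $d^{-1/2}$ appears in [20]. Averaging sequential forecasts is a classical device [21].

***Remarks.*** To our knowledge, 1) no earlier PFL result preserves the risk of an arbitrary algorithm under attack up to $o(d)$, and 2) the dependence of this cost on $d$ and $\alpha$ was unknown.

## III. Preliminaries

### A. Notations

The letters $C,c$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We write $x_\pm=\max(\pm x,0)$. The density of $\mathcal N(0,vI_d)$ is $\phi_v$, and $\phi=\phi_1$. For $Z\sim\mathcal N(0,I_d)$, set
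$$T=|Z|^2/2,\qquad W=d-|Z|^2,\qquad k=d/2 .$$
Let $q(t)=t^ke^{-t}/\Gamma(k+1)$, $t>0$, be the Gamma$(k+1)$ density, and let $F$ be its distribution function.

### B. Federated Linear Regression

As in [1, Sec. V-D], each client has $N$ observations with noise variance $\sigma^2$ and Gram matrix $NbI_d$. Its least-squares estimate is a sufficient statistic. After rescaling, a client with true model $\theta$ holds $X=\theta+Z$.

A *rule* is a measurable map $\delta:\mathbb R^d\to\mathbb R^d$ that turns $X$ into a personalized model. For a distribution $G$ of client models, define
$$R(\delta,\theta)=\mathbb E|\delta(\theta+Z)-\theta|^2,\quad R(\delta,G)=\int R(\delta,\theta)\,dG,\quad \operatorname{mmse}(G)=\inf_\delta R(\delta,G).$$
The test loss of [1] equals $\frac{\sigma^2}{2}+\frac{\sigma^2}{2N}R$. Local training, $\delta(x)=x$, has risk $d$.

Let $\mathcal K_D$ be the set of rules with $\sup_\theta R(\delta,\theta)\le D$. We call the rules in $\mathcal K_{d+\sqrt d}$ *safe*: they leave no client much worse off than local training.

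### C. Bayes Rules

Let $f=\phi*G$ and $a=-\nabla\log f$. Then $a(X)=\mathbb E[Z\mid X]$ and $(\Delta f/f)(X)=-\mathbb E[W\mid X]$. The optimal rule is $x-a(x)$, and Brown's identity [22] reads
$$\operatorname{mmse}(G)=d\,G(\mathbb R^d)-I(G),\qquad I(G):=\int|\nabla f|^2/f. \tag{1}$$
We also use these definitions for finite measures $G$.

## IV. Proposed Framework

### A. Problem Formulation

An honest client uploads $X$ rounded to a cubic grid $\mathcal Y$ whose cells have diameter $r$. Let $P_G$ be the law of this message. An *algorithm* maps a list of messages to a rule, which is evaluated on a further honest client drawn from $G$.

If $A$ takes $n$ messages, its attack-free risk is
$$R_n(A,G)=\mathbb E\,R\big(A(Y_1,\dots,Y_n),G\big),\qquad Y_i\overset{\text{iid}}{\sim}P_G .$$
Since $X$ determines the local loss up to a constant, this covers multi-round methods up to rounding. A randomized benchmark may be replaced by its mean, by convexity.

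**Definition 1 (Attack).** In an *$\alpha$-attack on $G$*, clients $1,\dots,m$ report in order. Each is honest independently with probability $\alpha$, and honest models are drawn independently from $G$. A malicious client sends any message, possibly random. It knows $G$, the algorithm, and the status and data of all earlier clients. In an *omniscient* attack, it knows the status and data of all $m$ clients.

**Definition 2 (Price of robustness).**
$$\Pi_d(\alpha):=\sup_{n,A}\ \inf_{m,A'}\ \sup_{G,\ \alpha\text{-attack}}\Big\{\mathbb E\,R\big(A'(Y_1,\dots,Y_m),G\big)-R_n(A,G)\Big\}.$$

Malicious clients may imitate honest ones. Thus an $\alpha$-attack is also an $\alpha'$-attack for $\alpha'<\alpha$, and $\Pi_d$ is nonincreasing.

### B. Algorithmic Design

For a probability measure $\mu$ on $\mathcal Y$, define
$$\psi:=\int_0^\infty\frac{\sqrt d}{4}e^{-s\sqrt d/4}\,\phi_{1/d+s}\,ds,\qquad \delta_\mu(x):=x+\nabla\log(\psi*\mu)(x). \tag{2}$$

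**Algorithm 1.**

1. Each client uploads one message $Y_j$.
2. The server broadcasts the empirical measure $\hat\mu$ of all messages.
3. A client holding $X$ deploys $\delta_{\hat\mu}(X)$.

No message is filtered, and there is no parameter to tune.

### C. Model Selection

Algorithm 1 learns the population nonparametrically and may need very many clients. To compete with a given $A$ using few clients, we replace $\hat\mu$ by a forecast. Each guess about which messages are the first $n$ honest ones gives a forecaster of later messages. We weight the guesses by their predictive likelihood. The correct guess costs only $O(n\log(e/\alpha))$ nats, and this cost is spread over all later messages.

### D. Connections with Existing Work

In this model FLAME, pFedMe, and Ditto use rules of the form $(bx+\lambda w)/(b+\lambda)$, where $w$ is the global model. This is (2) with $\psi*\mu$ replaced by one Gaussian centered at $w$. For two distant point clusters of equal size, every such rule has risk at least $d-o(1)$, while $\operatorname{mmse}(G)=o(1)$. Definition 2 is therefore much more demanding than comparison with these methods.

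## V. Theoretical Analysis

### A. Main Assumptions

**Assumption 1.** We have $d\ge3$ and $0<r\le1/d$.

The grid may be arbitrarily fine, and no absolute constant depends on it. Unless stated otherwise, we impose no support, moment, or similarity condition on $G$.

### B. Upper Bounds

The first key lemma shows that one-sided domination suffices for accurate personalization.

**Lemma 1 (Domination).** *Every rule $\delta_\mu$ is safe. For every $G$ and $\alpha\in(0,1]$,*
$$R(\delta_\mu,G)\le\operatorname{mmse}(G)+\Psi(\alpha)+C\sqrt d+C\sqrt d\,\log d\cdot\mathcal D_\alpha(G,\mu),$$
*where, with $f_0=\psi*P_G$ and $g=\psi*\mu$,*
$$\mathcal D_\alpha(G,\mu):=\int f_0\Big(\log\frac{\alpha f_0}{g}-1\Big)_+ .$$
*If a probability measure $\nu$ satisfies $\nu\ge\alpha P_G$, then $\mathcal D_\alpha(G,\mu)\le\mathrm{KL}(\nu\|\mu)/\alpha$.*

**Theorem 1 (Every algorithm can be made robust).** *For every algorithm $A$ on $n\ge1$ messages and every $m$, there is an algorithm $A^+$ on $m$ messages with safe outputs and the following property. For every $\alpha$ with $\alpha m\ge C(n+\log d)$, every $G$, and every $\alpha$-attack,*
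$$\mathbb E\,R(A^+(Y),G)\le R_n(A,G)+\Psi(\alpha)+C\sqrt d\Big(1+\frac{n\log d\,\log(e/\alpha)}{\alpha m}\Big). \tag{3}$$

Thus $Cn\log d\,\log(e/\alpha)$ honest clients in expectation suffice, and one algorithm works for all $\alpha$. When attackers are rare, the term $C\sqrt d$ can be reduced.

**Theorem 2 (Few attackers).** *Let $e^{-d}\le\varepsilon\le\frac12$, $r\le\varepsilon/d$, and $m\ge C(n+d)d^2/\varepsilon^2$. For every $A$ on $n$ messages there is an $A^+$ on $m$ messages, with outputs in $\mathcal K_{16d}$, such that for every $G$ and every $(1-\varepsilon)$-attack,*
$$\mathbb E\,R(A^+(Y),G)\le R_n(A,G)+C\varepsilon\sqrt{d\log(1/\varepsilon)} .$$

### C. The Price of Robustness

The second key lemma supplies the hard populations.

**Lemma 2 (Random codes).** *Fix $\tau\in\mathbb R$ and $y>0$, and put $\gamma=(2\pi)^{-d/2}e^{-\tau}$. Let $U$ be uniform on a cube of volume $K/\gamma$, and let $G_K$ be the empirical law of $K$ independent points from $U$. For all large $K$, the following hold.*

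- *a) If $\tau>0$, then $\mathbb E\,I(G_K)\ge dF(\tau)-C\sqrt d$.*
- *b) If $\tau\le k$, then $\mathbb E\,I(G_K)\le dF(\tau)+C\sqrt d$.*
- *c) If $t:=\tau+\log(1/y)\in[k,4k/3]$ and $1-F(t)\le y$, then*
$$-17\,d\,q(t)\le\mathbb E\,I(G_K+yU)-dF(t)\le4\,d\,q(t).$$

**Theorem 3 (Price of robustness).**

- *a) For all $\alpha\in(0,1]$,*
$$\Big|\Pi_d(\alpha)-d\cdot\operatorname{erf}\Big(\frac{\log(1/\alpha)}{2\sqrt d}\Big)\Big|\le C\sqrt d .$$
*The lower bound already holds for a benchmark with $n=\lceil\log d\,\log(e/\alpha)\rceil$.*
- *b) If $e^{-cd}\le\varepsilon\le\frac12$ and $r\le\varepsilon/d$, then $\Pi_d(1-\varepsilon)\asymp\varepsilon\sqrt{d\log(1/\varepsilon)}$. The lower bound holds for every $r$.*

By monotonicity, $\Pi_d(\alpha)\asymp\min\{d,\sqrt d\log(1/\alpha)\}$ for all $\alpha\le\frac12$ once $d$ exceeds an absolute constant. If $\log(1/\alpha)\sim x\sqrt d$, then $\Pi_d(\alpha)/d\to\operatorname{erf}(x/2)$.

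The attackers in the lower bounds simply behave as honest clients with fabricated models. Additional rounds or unrounded messages therefore cannot help the server.

### D. Robustness and Fairness

For bounded models, polynomially many additional clients neutralize omniscience. The next result applies to the algorithms of Theorems 1 and 2.

**Theorem 4 (Omniscient attacks).** *Let $A'$ take $m'$ messages and have outputs in $\mathcal K_D$. Let $\varrho\ge0$, $0<\eta\le D$, and $\varrho'=\varrho+1+\sqrt d+\sqrt{2\log(2m'D/\eta)}$. If $m\ge C(Dm'/\eta)^2d\log(\varrho'd/r)$, there is a randomized algorithm on $m$ messages with the following property. For every $\alpha$ and every $G$ supported in $\{|\theta|\le\varrho\}$, its risk under any omniscient $\alpha$-attack is at most $\eta$ plus the worst risk of $A'$ under $\alpha$-attacks on $G$.*

We now turn to fairness. A *$\beta$-subgroup* of $G$ is a probability measure $G'\le G/\beta$. We ask that each subgroup do nearly as well as it would in a separate, attack-free federation.

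**Proposition 1 (Minorities).**

- *a) Under an $\alpha$-attack on $G$, the algorithm of Theorem 1 satisfies (3) with $(G',\alpha\beta)$ in place of $(G,\alpha)$, for every $\beta$-subgroup $G'$ with $\alpha\beta m\ge C(n+\log d)$.*
- *b) For all $\alpha,\beta\in(0,1]$, there is a benchmark $A$ such that every $A'$ satisfies*
$$\mathbb E\,R(A'(Y),G')\ge R_n(A,G')+\Psi(\alpha\beta)-C\sqrt d$$
*for some $G$, some $\alpha$-attack on $G$, and some $\beta$-subgroup $G'$.*

Robustness and fairness thus draw on the single budget $\log(1/\alpha)+\log(1/\beta)$. Algorithm 1 attains this price in large federations. It also controls the variance of risk across clients, which is the fairness measure of [1], [2].

**Proposition 2 (Explicit algorithm).** *Let $G$ have a finite second moment and Bayes rule $\delta^*$. There are random variables $e_m\ge0$ with $\mathbb Ee_m\to0$, not depending on the malicious messages, such that under every omniscient $\alpha$-attack:*

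- *a) simultaneously for all $\beta$ and all $\beta$-subgroups $G'$,*
$$R(\delta_{\hat\mu},G')\le\operatorname{mmse}(G')+\Psi(\alpha\beta)+C\sqrt d+e_m/\beta;$$
- *b)* $\operatorname{var}_{\theta\sim G}R(\delta_{\hat\mu},\theta)\le\operatorname{var}_{\theta\sim G}R(\delta^*,\theta)+Cd^{3/2}\log(e/\alpha)+4de_m$.

The natural scale of the variance is $d^2$. The excess in b) is therefore negligible whenever $\log(1/\alpha)=o(\sqrt d)$ and $m$ is large.

## VI. Conclusion and Future Work

We determined the price of Byzantine robustness and of fairness to minorities in federated linear regression, for arbitrary algorithms and arbitrary heterogeneity.

The results are information-theoretic. The algorithms of Theorems 1 and 2 come from a minimax theorem and are not claimed to be efficient, and the accuracy guarantee for Algorithm 1 is asymptotic in $m$. Efficient constructions, losses beyond least squares, and the exact coefficient of $\sqrt d$ at fixed $\alpha$ remain open.

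## Appendix A. Upper Bounds

### A. Some Useful Properties

We use the following standard facts about $\chi^2$ variables.

- **(P1)** The density $q$ is log-concave with mode $k$, and $(\log q)'(t)=k/t-1$. We have $\mathbb E[|Z|^2h(T)]=d\int hq$. Both $q$ and the density of $T$ are at most $C/\sqrt d$.
- **(P2)** By the Berry–Esseen theorem, an interval of length $\ell$ has $q$-mass at most $\operatorname{erf}(\ell/(2\sqrt d))+C/\sqrt d$. If it is centered at $k$, its mass is at least $\operatorname{erf}(\ell/(2\sqrt d))-C/\sqrt d$.
- **(P3)** We have $\mathbb EW^2=2d$, $\mathbb EW^4\le Cd^2$, and $\Pr(|W|>2\sqrt{dx}+2x)\le2e^{-x}$ [23]. Also $\Pr(|Z|>\sqrt d+x)\le e^{-x^2/2}$. If $100\le x\le d$ and $1-F(t)=e^{-x}$, then $t-k\asymp\sqrt{dx}$.

Let $g$ be the convolution of some $\phi_v$ with a probability measure. From here on, $b=-\nabla\log g$. By Jensen's inequality, the posterior mean of $|x-\theta|^2/(2v)$ under this mixture is at most $\log\big((2\pi v)^{-d/2}/g(x)\big)=O(1+|x|^2)$. So $\log g$ and its first two derivatives grow polynomially, and Gaussian integration by parts is valid at each fixed $\theta$.

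Since $\operatorname{div}b=|b|^2-\Delta g/g$, every bounded Lipschitz function $H$ of $Z$ satisfies
$$\mathbb E_\theta[H\,Z\cdot b]=\mathbb E_\theta\big[H(|b|^2-\Delta g/g)\big]+\mathbb E_\theta[b\cdot\nabla H], \tag{4}$$
where $b$ and $g$ are evaluated at $X=\theta+Z$. Taking $H=1$ shows that the rule $\delta=x-b$ has
$$R(\delta,\theta)=d-\mathbb E_\theta[Z\cdot b]+\mathbb E_\theta\frac{\Delta g}{g}=d-\mathbb E_\theta|b|^2+2\,\mathbb E_\theta\frac{\Delta g}{g}. \tag{5}$$

Let $f=\phi*G$, $a=-\nabla\log f$, and $\Lambda=\log(f/g)$. Then $\operatorname{mmse}(G)=d-\mathbb E[Z\cdot a]$ and $a-b=-\nabla\Lambda$. Hence
$$R(\delta,G)-\operatorname{mmse}(G)=\mathbb E[Z\cdot(a-b)]+\mathbb E\frac{\Delta g}{g},\qquad \mathbb E_\theta[Z\cdot(a-b)]=\mathbb E_\theta[\Lambda W]. \tag{6}$$

**Lemma 3 (Smoothing).** *Let $u(z)=(d-|z|^2)_+/\sqrt d$. Then*
$$(\psi*P_G)(x)\ge e^{-6}\int\frac{\phi(x-\theta)}{1+u(x-\theta)}\,dG(\theta).$$

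*Proof.* By linearity, assume that $G$ is a point mass at $\theta$. Put $z=x-\theta$ and $u=u(z)\le\sqrt d$. For $0\le s\le d^{-1/2}$, let $v=1/d+s$ and $v'=(1-1/d)v$.

If $|\zeta|\le1/d$, then for every $x'$,
$$\frac{|x'+\zeta|^2}{v}\le\frac{|x'|^2}{v'}+\frac{|\zeta|^2}{v-v'}\le\frac{|x'|^2}{v'}+1 .$$
Since $(1-1/d)^{d/2}\ge\frac12$, this gives $\phi_v(x'+\zeta)\ge\frac14\phi_{v'}(x')$. Applying it to the rounding error yields $(\phi_v*P_G)(x)\ge\frac14\phi_{1+v'}(z)$. Moreover,
$$\log\frac{\phi_{1+v'}(z)}{\phi(z)}\ge-\frac{dv'}2+\frac{|z|^2v'}{2(1+v')}\ge-\frac{dv^2}2-\frac{\sqrt d\,uv}2\ge-\frac52-\frac{\sqrt d\,us}{2}.$$
Integrate over $s\le d^{-1/2}$ in (2). The claim follows from $\int_0^1e^{-ut/2}dt\ge1/(1+u)$ and $e^{-11/4}/16\ge e^{-6}$. ∎

**Lemma 4 (Reduction to priors).** *Fix $m$, $D\ge d$, a set of scenarios $\omega$, each specifying $G$ and an attack, and real numbers $B(\omega)$. Suppose that for each finitely supported prior on the scenarios, some algorithm with outputs in $\mathcal K_D$ has average risk at most the average of $B$. Then one such algorithm has risk at most $B(\omega)$ for all $\omega$.*

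*Proof.* By Fatou's lemma, each $R(\cdot,G)$ is lower semicontinuous on $L^2(\phi)$. It is convex, hence weakly lower semicontinuous. The set $\mathcal K_D$ is therefore closed, convex, and bounded, so it is weakly compact.

The set of algorithms is a product of copies of $\mathcal K_D$ indexed by the countable set $\mathcal Y^m$, and is compact. On it, the risk $\sum_y\Pr_\omega(y)R(A'(y),G)$ is finite, convex, and lower semicontinuous.

We now use the minimax theorem [24]: $\min\sup=\sup\min$ for a real function that is convex and lower semicontinuous on a compact convex set in its first argument, and concave on a convex set in its second. Apply it to the average of risk minus $B$. ∎

### B. Proof of Lemma 1

Let $g=\psi*\mu$ and $\ell=\log(1/\alpha)$. The heat equation gives $\Delta\psi=\frac{\sqrt d}2(\psi-\phi_{1/d})$, so $\Delta g/g\le\sqrt d/2$. By (5), $\delta_\mu$ is safe and $\mathbb E|b|^2\le2d$. Also $\mathbb E|a|^2\le d$. By (6), it remains to bound $\mathbb E[Z\cdot(a-b)]$.

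*Bounds on $\Lambda$.* Put $\xi=(\log(\alpha f_0/g)-1)_+$ and $\bar u=\mathbb E[u(Z)\mid X]$. Lemma 3 and Jensen's inequality give $f\le e^6(1+\bar u)f_0$. Therefore
$$\Lambda\le\ell+7+\bar u+\xi,\qquad\mathbb E\bar u^2\le2,\qquad\mathbb E\frac{\xi(X)}{1+u(Z)}\le e^6\mathcal D_\alpha, \tag{7}$$
where the last bound is again Lemma 3. Since $\mathbb Ee^{-\Lambda}=\int g=1$, we have $\Pr(\Lambda_->s)\le e^{-s}$, so $\mathbb E\Lambda_-^2\le2$.

*A partition by noise radius.* Choose the level $h$ at which $\{q>h\}$ is an interval of length $\ell$, with $h=\max q$ if $\ell=0$. Define
$$\rho=\big(\min(q,h)-d^{-2}\big)_+,\qquad w=\rho/q\in[0,1],\qquad H=1-w(T).$$
The function $w$ is Lipschitz with compact support in $(0,\infty)$. Almost everywhere, $w'=(\mathbf 1\{d^{-2}<q<h\}-w)\,q'/q$. Hence
$$\mathbb E|\nabla H|^2\le\mathbb E\frac{2(k-T)^2}{T}=\frac{2k}{k-1}\le6 .$$

*Estimate of the part with weight $w$.* Integration by parts gives $\mathbb E_\theta[w\,Z\cdot(a-b)]=\mathbb E_\theta[\Lambda\kappa]$, where
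$$\kappa=Ww+2Tw'=\frac{2T\rho'(T)}{q(T)}=W\,\mathbf 1\{d^{-2}<q(T)<h\}.$$
By (P1) and unimodality, $\mathbb E\kappa_+=d\int(\rho')_+\le dh$. Also $\mathbb E\kappa^2\le2d$.

For $t\le k$ we have $(\log q)''\le-1/k$, and $q(k)\le1$. So $q(T)\le e^{-u(Z)^2/4}$ when $T\le k$. Thus $\kappa_+>0$ forces $u^2<8\log d$, and consequently $\kappa_+\le C\sqrt d\,\log d/(1+u)$.

Now $\Lambda\kappa\le(\ell+7+\bar u+\xi)\kappa_++\Lambda_-\kappa_-$. By (7) and Cauchy–Schwarz,
$$\mathbb E[w\,Z\cdot(a-b)]\le d\ell h+C\sqrt d+C\sqrt d\,\log d\cdot\mathcal D_\alpha. \tag{8}$$

*Estimate of the part with weight $H$.* By (4),
$$\mathbb E[H\,Z\cdot b]\ge-\sqrt d/2-\sqrt{12d}.$$
Applying (4) to $f$ and using $2Z\cdot a-|a|^2\le|Z|^2$,
$$\mathbb E[H\,Z\cdot a]=\mathbb E\big[H(2Z\cdot a-|a|^2)\big]+\mathbb E\Big[H\frac{\Delta f}f\Big]-\mathbb E[a\cdot\nabla H]\le\mathbb E[H|Z|^2]+\sqrt{2d}+\sqrt{6d}.$$
Furthermore,
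$$\mathbb E[H|Z|^2]=d\int(q-\rho)\le d\int(q-h)_++d\int\min(q,d^{-2}).$$
The last term is at most $2+d(1-F(2d))\le C$ by Chebyshev's inequality.

Adding these estimates to (8), the leading term is
$$d\Big(\ell h+\int(q-h)_+\Big)=d\int_{q>h}q\le\Psi(\alpha)+C\sqrt d$$
by (P2). This proves the risk bound.

*The relative entropy bound.* The function $x\mapsto x(\log(x/g)-1)_+$ is nondecreasing and is at most $x\log(x/g)-x+g$. Since $\alpha f_0\le\psi*\nu$, integration and data processing give
$$\alpha\mathcal D_\alpha\le\mathrm{KL}(\psi*\nu\,\|\,\psi*\mu)\le\mathrm{KL}(\nu\|\mu).\qquad∎$$

### C. Proof of Theorem 1

Decreasing $\alpha$ by a factor of at most $e$ changes $\Psi$ by at most $\sqrt d$. So we may assume $\alpha=e^{-i}$ for an integer $i\ge1$, and we include $i$ in the scenario. Scenarios with $R_n(A,G)=\infty$ can be discarded. By Lemma 4, it suffices to prove (3) on average over a finitely supported prior.

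*The forecaster.* Let $m_0=\lceil m/2\rceil$, and let $\mathcal E$ be the event that at least $n$ of the first $m_0$ clients are honest. In every scenario, Chernoff's bound gives $\Pr(\mathcal E^c)\le e^{-\alpha m_0/8}\le1/d$. On $\mathcal E$, let $S$ be the set of the first $n$ honest indices, and put $J=(i,S)$.

Give each possible value $j=(i,S)$ the weight
$$\pi_j=e^{-i}\alpha^n(1-\alpha)^{\max S-n}.$$
Apart from $e^{-i}$, this is the probability that the first $n$ honest indices form $S$. Thus $\sum_j\pi_j\le1$. The expected number of malicious clients before the $n$-th honest one is at most $n(1-\alpha)/\alpha$. Since $(1-\alpha)\log\frac1{1-\alpha}\le\alpha$,
$$\mathbb E[\mathbf 1_{\mathcal E}\log(1/\pi_J)\mid i]\le i+ni+n\le3ni. \tag{9}$$

For $m_0\le t<m$, let $\nu_t^j$ be the law of $Y_{t+1}$ given $J=j$ and $Y_{\le t}$, computed under the prior. Define
$$L_t^j=\prod_{m_0\le s<t}\nu_s^j(Y_{s+1}),\qquad\mu_t=\frac{\sum_j\pi_jL_t^j\nu_t^j}{\sum_j\pi_jL_t^j}.$$
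On null events these laws are chosen arbitrarily. The algorithm outputs the average of the rules $\delta_{\mu_t}$, which is safe by convexity.

Telescoping gives $\prod_t\mu_t(Y_{t+1})\ge\pi_jL_m^j$. Taking logarithms and conditional expectations,
$$\sum_{t=m_0}^{m-1}\mathbb E\big[\mathrm{KL}(\nu_t^j\|\mu_t)\mid J=j\big]\le\log(1/\pi_j). \tag{10}$$

*The risk.* On $\mathcal E$, let $G_t=\mathbb E[G\mid J,Y_{\le t}]$. Given the scenario and the whole past, client $t+1$ is honest with probability $\alpha$ and then sends a fresh message from $P_G$. Since $J$ determines $\alpha$, it follows that $\nu_t^J\ge\alpha P_{G_t}$. Lemma 1 gives
$$\mathbb E[R(\delta_{\mu_t},G)\mid J,Y_{\le t}]=R(\delta_{\mu_t},G_t)\le\operatorname{mmse}(G_t)+\Psi(\alpha)+C\sqrt d+\frac{C\sqrt d\log d}{\alpha}\,\mathrm{KL}(\nu_t^J\|\mu_t).$$

The rule $A(Y_S)$ is a function of $(J,Y_{\le t})$. Therefore
$$\operatorname{mmse}(G_t)\le R(A(Y_S),G_t)=\mathbb E[R(A(Y_S),G)\mid J,Y_{\le t}].$$
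Given the scenario and the honesty indicators, $Y_S$ is an i.i.d. sample from $P_G$. Hence
$$\mathbb E[\mathbf 1_{\mathcal E}\operatorname{mmse}(G_t)]\le\mathbb E\,R_n(A,G). \tag{11}$$

Average over $t$ and apply (9) and (10). By safety, $\mathcal E^c$ contributes at most $2d\cdot\frac1d$. This proves the prior average of (3). ∎

### D. Proof of Theorem 2

Let $\alpha=1-\varepsilon$. By Lemma 4, fix a finitely supported prior. Let $m_0=4n+32d$, and let $J$ be the vector of the first $m_0$ honesty indicators. Fewer than $n$ of these clients are honest with probability at most $e^{-2d}$.

Let $\nu$ and $\mu$ be the laws of $Y_{t+1}$ given $(J,Y_{\le t})$ and given $Y_{\le t}$, respectively. By the chain rule, the quantities $\mathbb E\,\mathrm{KL}(\nu\|\mu)$ sum over $t$ to at most the entropy of $J$, which is at most $m_0$. So we can fix $t\in[m_0,m)$ with
$$\mathbb E\,\mathrm{KL}(\nu\|\mu)\le(\varepsilon/d)^2.$$
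By Pinsker's inequality, $\mathbb E\,\mathrm{TV}(\nu,\mu)\le\varepsilon/d$.

Set $G_J=\mathbb E[G\mid J,Y_{\le t}]$ and $\bar G=\mathbb E[G\mid Y_{\le t}]$. Then $\nu\ge\alpha P_{G_J}$ and $\mu\ge\alpha P_{\bar G}$. Let $f=\phi*G_J$ and $g=\phi*\bar G$.

The algorithm outputs the Bayes rule $x-b(x)$ of $\bar G$, with $b$ projected onto the ball of radius $3\sqrt d$. This rule lies in $\mathcal K_{16d}$. By Jensen's inequality and (P3), the projection costs at most $\mathbb E(|Z|-3\sqrt d)_+^2\le2e^{-2d}$.

Average (6) over $J$. Given $Y_{\le t}$, the new observation $X$ has density $g$, so the term $\mathbb E[\Delta g/g]$ vanishes. Arguing as in (11), the excess over $\mathbb E R_n(A,G)$ is at most
$$\mathbb E[\Lambda W]+C\varepsilon\le\mathbb E[\Lambda_+W_+]+\mathbb E[\Lambda_-|W|]+C\varepsilon .$$

Let a superscript $\circ$ denote the density obtained by spreading the mass of each grid cell uniformly over it. Then $\Lambda_+\le\Lambda_1+\Lambda_2+\Lambda_3$, where
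$$\Lambda_1=\Big(\log\frac f{f^\circ}\Big)_+,\qquad\Lambda_2=\Big(\log\frac{\alpha f^\circ}{\mu^\circ}\Big)_+,\qquad\Lambda_3=\Big(\log\frac{\mu^\circ}{\alpha g}\Big)_+ .$$

*Bound of $\Lambda_1$.* Jensen's inequality gives $f(x+\zeta)\ge f(x)e^{-a(x)\cdot\zeta-|\zeta|^2/2}$. So $\Lambda_1\le r|a|+r^2/2$, which has $L^2$ norm at most $2\varepsilon/\sqrt d$. Thus $\mathbb E[\Lambda_1W_+]\le3\varepsilon$ and $\mathrm{TV}(f,f^\circ)\le\int f\Lambda_1\le2\varepsilon$. Likewise $\mathrm{TV}(g,g^\circ)\le2\varepsilon$.

*Bound of $\Lambda_2$.* Since $W_+\le d$ and $\alpha P_{G_J}\le\nu$,
$$\mathbb E[\Lambda_2W_+]\le\frac d\alpha\,\mathbb E\sum_y\nu(y)\Big(\log\frac{\nu(y)}{\mu(y)}\Big)_+\le2d\,\mathbb E\big[\mathrm{KL}(\nu\|\mu)+\mathrm{TV}(\nu,\mu)\big]\le4\varepsilon .$$

*Bounds of $\Lambda_3$ and $\Lambda_-$.* Since $\mu^\circ/\alpha\ge g^\circ$,
$$\mathbb E(e^{\Lambda_3}-1)=\mathbb E\int(\mu^\circ/\alpha-g)_+\le\varepsilon/\alpha+\mathbb E\,\mathrm{TV}(g^\circ,g)\le4\varepsilon .$$
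The triangle inequality along $f,f^\circ,\nu^\circ,\mu^\circ,g^\circ,g$ gives
$$\mathbb E(e^{\Lambda_-}-1)=\mathbb E\,\mathrm{TV}(f,g)\le7\varepsilon.$$

For $x,y\ge0$ we have $xy\le e^x-1+y^2\mathbf 1\{y>1\}$. Take $y=|W|/\lambda$ with $\lambda=8\sqrt{d\log(1/\varepsilon)}$. By (P3), $\Pr(|W|>\lambda)\le2\varepsilon^2$, and so $\mathbb E[W^2\mathbf 1\{|W|>\lambda\}]\le Cd\varepsilon$. Therefore
$$\mathbb E[(\Lambda_3+\Lambda_-)|W|]\le C\varepsilon(\lambda+d/\lambda)\le C\varepsilon\sqrt{d\log(1/\varepsilon)}.\qquad∎$$

## Appendix B. Lower Bounds

### A. Proof of Lemma 2

Call the $K$ points codewords, and let $L$ be the side of the cube.

*Lower bounds on $I$.* For $t>0$, consider the rule that outputs the nearest codeword if it is within distance $\sqrt{2t}$ of $x$, and outputs $x$ otherwise. The expected number of independent codewords in a ball of radius $\sqrt{2s}$ is at most
$$V(s):=\frac{\gamma(2\pi s)^k}{\Gamma(k+1)}=e^{s-\tau}q(s).$$

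Suppose that $\theta$ is a codeword. Given $Z$, a wrong codeword is output with probability at most $V(\min(T,t))$, and the loss is then at most $4|Z|^2$. Otherwise the loss is $|Z|^2\mathbf 1\{T>t\}$. So the expected risk under $G_K$ is at most
$$d(1-F(t))+4d\int V(\min(s,t))\,q(s)\,ds. \tag{12}$$
For $t=\tau$, the last term is at most $4dq(\tau)\le C\sqrt d$. With (1), this proves a).

Now let $t$ be as in c). By (P1), $q(s)\le q(t)e^{(t-s)/4}$ for $s\le t$, and $q(t)\le1-F(t)$. Hence
$$\int_0^tVq\le2V(t)q(t)\le2V(t)(1-F(t)).$$
Since $V(t)=q(t)/y$ and $1-F(t)\le y$, the last term of (12) is at most $12dq(t)$.

Under $U$, the expected risk is at most $d+V(t)\,\mathbb E(|Z|+\sqrt{2t})^2\le d+5dV(t)$. Adding $y$ times this to (12) and using (1) gives the lower bound in c).

*Upper bounds on $I$.* Let $t\in\mathbb R$ and allow $y\ge0$. Write $f=\phi*(G_K+yU)$, $f_U=\phi*U$, and $z_j=x-c_j$ for the codewords $c_j$. All limits are as $K\to\infty$.

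Call $x$ *interior* if the ball of radius $\sqrt L$ around it lies in the cube. By Cauchy–Schwarz, the other points contribute at most
$$(1+y)\,\mathbb E_{\theta\sim U}\big[|Z|^2\mathbf 1\{X\text{ is not interior}\}\big]=o(1)$$
to $\mathbb E\int|\nabla f|^2/f$.

For interior $x$, call $j$ *middle* if $t<|z_j|^2/2\le L/2$. The function $(v,f)\mapsto|v|^2/f$ is subadditive. We split $(\nabla f,f)$ into three pairs.

1. The codewords that are not middle contribute at most $dF(t)+o(1)$ in expectation, by Cauchy–Schwarz.
2. The pair $(y\nabla f_U,\ yf_U/2)$ contributes $o(1)$. Indeed, $f_U=(1-o(1))L^{-d}$ and $|\nabla f_U|=o(L^{-d})$ uniformly on the interior.
3. The last pair consists of the middle codewords and the remaining $yf_U/2$. Given which indices are middle and their lengths $|z_j|$, these $z_j$ are independent and symmetric. The cross terms in the squared gradient therefore have mean zero.

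Let $\Sigma=\sum_{j\ge2,\ j\text{ middle}}\phi(z_j)$. Its law is the same for all interior $x$. By exchangeability, and since $Kf_U/2\ge\gamma/3$ for large $K$,
$$\mathbb E\,I(G_K+yU)\le dF(t)+o(1)+\mathbb E\Big[|Z|^2\mathbf 1\{T>t\}\min\Big(1,\frac{\gamma e^{\tau-T}}{\Sigma+y\gamma/3}\Big)\Big]. \tag{13}$$
Here $Z$ is independent of $\Sigma$, and we used $\phi(Z)=\gamma e^{\tau-T}$.

For c), drop $\Sigma$. The last term is then at most $3d\int_t^\infty e^{t-s}q(s)\,ds\le3dq(t)$.

For b), take $y=0$ and $t=\tau\le k$. Then $\mathbb E\Sigma\to\gamma\Pr(T>\tau)\ge c\gamma$, and by (P1),
$$\operatorname{var}\Sigma\le\gamma^2\,\mathbb E[e^{\tau-T}\mathbf 1\{T>\tau\}]\le C\gamma^2/\sqrt d .$$
Chebyshev's inequality gives $\Pr(\Sigma<c\gamma/2)\le C/\sqrt d$. So the last term of (13) is at most $C\sqrt d+Cd\max q\le C\sqrt d$. ∎

### B. Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2.

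For the lower bounds, suppose that a probability measure $\bar G$ satisfies $\bar G\ge\alpha G$. Attackers can draw models from $(\bar G-\alpha G)/(1-\alpha)$ and behave honestly. All messages are then i.i.d. from $P_{\bar G}$. Hence the output of $A'$ has the same law for every $G$ dominated in this way.

*Part a).* Let $M=\lfloor1/\alpha\rfloor$ and $\tau=k+\frac12\log M$. Draw $M$ independent codes $G^1,\dots,G^M$ with parameter $\tau$ in the same cube. Their average $\bar G$ is a random code with $MK$ points and parameter $k-\frac12\log M$.

By (1), Lemma 2 a) and b), and (P2), some realization satisfies
$$\operatorname{mmse}(\bar G)-\frac1M\sum_j\operatorname{mmse}(G^j)\ge d\big[F(k+\tfrac12\log M)-F(k-\tfrac12\log M)\big]-C\sqrt d\ge\Psi(\alpha)-C\sqrt d .$$
Fix this realization. Since $\bar G\ge\alpha G^j$ for all $j$, the attack above makes the average over $j$ of the risk of any $A'$ at least $\operatorname{mmse}(\bar G)$.

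It remains to construct the benchmark. Let $\mu_t$ be the Bayes forecast of $Y_{t+1}$ under the uniform prior on $\{P_{G^j}\}$. Let $A$ output the average of $\delta_{\mu_0},\dots,\delta_{\mu_{n-1}}$. As in (10), $\sum_t\mathbb E\,\mathrm{KL}(P_{G^j}\|\mu_t)\le\log M$ for each $j$. Lemma 1 with $\alpha=1$ and the stated $n$ gives
$$R_n(A,G^j)\le\operatorname{mmse}(G^j)+C\sqrt d.$$
This proves a).

*Part b).* Set $y_2=\varepsilon$, $y_1=e^{-100}\varepsilon$, and $y_0=(y_1+y_2)/2$. Define $t_2$ by $1-F(t_2)=y_1$. Put $\tau=t_2-\log(1/\varepsilon)$ and $t_j=\tau+\log(1/y_j)$. Then $t_1=t_2+100$ and $t_2\le t_0\le t_2+\log2$.

Take the constant $c$ in the statement small, which also forces $d$ to be large. By (P3),
$$t_2-k\asymp\sqrt{d\log(1/y_1)},\qquad t_1\le(1+\tfrac1{200})k.$$
So Lemma 2 c) applies to each $y_j$. By (P1), $q(t_2)/2\le q\le q(t_2)$ on $[t_2,t_1]$.

Let $Q_j=G_K+y_jU$, so that $Q_0=(Q_1+Q_2)/2$. By (1) and Lemma 2 c), with positive probability,
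$$\operatorname{mmse}(Q_0)-\tfrac12\sum_{j=1,2}\operatorname{mmse}(Q_j)\ge d\big[\tfrac12F(t_1)+\tfrac12F(t_2)-F(t_0)\big]-21dq(t_2).$$
The right side is at least $(25-\log2-21)\,dq(t_2)\ge3dq(t_2)$. Log-concavity gives $q(t_2)\ge(1-k/t_2)(1-F(t_2))$. Hence
$$dq(t_2)\ge c\,\varepsilon\sqrt{d\log(1/\varepsilon)}.$$

Fix such a realization with all codewords in the open cube, and let $G^j=Q_j/(1+y_j)$. Then $G^2\ge(1-\varepsilon)G^j$ for $j=1,2$. The attack above with $\bar G=G^2$ makes the two cases indistinguishable. So for every $A'$, there is a $j$ for which its risk exceeds $\operatorname{mmse}(G^j)$ by at least $3dq(t_2)/(1+\varepsilon)$.

Finally, $P_U\ne P_{G_K}$, because the first coordinate has a heavier upper tail under $P_U$. Thus $P_{G^1}\ne P_{G^2}$. Let $A$ test between these two laws and output the corresponding Bayes rule, which is bounded. Then $R_n(A,G^j)\to\operatorname{mmse}(G^j)$ as $n\to\infty$, which proves b). ∎

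## Appendix C. Robustness and Fairness

### A. Proof of Theorem 4

The server replaces every message of norm above $\varrho'$ by $0$. This leaves a finite alphabet $\mathcal Y_0$ with $B:=\log(2|\mathcal Y_0|)\le Cd\log(\varrho'd/r)$. It then draws independent uniform indices $j_1,\dots,j_{m'}$ and runs $A'$ on the corresponding clipped messages.

Let $\chi_j$ be the clipped message of client $j$ if that client is honest, and a special symbol otherwise. The $\chi_j$ are i.i.d. Let $\mathcal H_t$ record the status and clipped messages of $j_1,\dots,j_{t-1}$. Its entropy is at most $m'B$. Writing $\mathsf I$ for mutual information, convexity and independence give
$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\chi_{j_t}\mid\mathcal H_t)\,\|\,\operatorname{law}(\chi_1)\big)\le\frac1m\sum_j\mathsf I(\chi_j;\mathcal H_t)\le\frac1m\mathsf I(\chi_1,\dots,\chi_m;\mathcal H_t)\le\frac{m'B}m .$$

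Define an ordinary $\alpha$-attack on $m'$ clients as follows. A malicious client samples from the conditional law of the $t$-th subsampled message, given the clipped history and given that $j_t$ is malicious.

By the chain rule, the subsampled process has relative entropy at most $m'^2B/m$ with respect to the clipped version of this attack. By Pinsker's inequality, their total variation distance is at most $\eta/(2D)$. By (P3), clipping changes some honest message of the ordinary attack with probability at most $\eta/(2D)$. Since all risks lie in $[0,D]$, the claim follows. ∎

### B. Proof of Proposition 1

a) Write $G=\beta G'+(1-\beta)G''$. If the clients drawn from $G''$ are regarded as malicious, an $\alpha$-attack on $G$ becomes an $\alpha\beta$-attack on $G'$. Theorem 1 applies, because $A^+$ depends on neither the population nor the honest fraction.

b) Repeat the proof of Theorem 3 a) with $M=\lfloor1/\alpha\rfloor\lfloor1/\beta\rfloor\ge1/(4\alpha\beta)$ codes, grouped into $\lfloor1/\alpha\rfloor$ equal blocks. Let $G$ be the average of one block and $G'$ a code in that block. Then $\bar G\ge\alpha G$ and $G\ge\beta G'$, and the same averaging argument applies. ∎

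### C. Proof of Proposition 2

Let $s$ be the number of honest clients, and let $\hat f_0$ be the convolution of $\psi$ with the empirical law of their messages. If $s\ge\alpha m/2$, then $\psi*\hat\mu\ge\alpha\hat f_0/2$. Hence
$$\mathcal D_\alpha(G,\hat\mu)\le E_s:=\int f_0\big(\log(f_0/\hat f_0)\big)_+ .$$

Let $X'$ have density $f_0$ and be independent of the messages. By the law of large numbers, $(\log(f_0/\hat f_0))_+(X')\to0$ almost surely as $s\to\infty$. By Jensen's inequality, this variable is at most the average, over honest $j$, of
$$\Big(\log\frac{f_0(X')}{\psi(X'-Y_j)}\Big)_+\le C_d\,(1+|X'-Y_j|^2),$$
where $C_d$ depends only on $d$. These terms are identically distributed and integrable, so their averages are uniformly integrable. Thus $\mathbb EE_s\to0$.

Set $e_m=\min(2d,\ C\sqrt d\,\log d\cdot E_s)$ if $s\ge\alpha m/2$, and $e_m=2d$ otherwise. Then $\mathbb Ee_m\to0$.

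a) If $G'\le G/\beta$, then $\psi*P_{G'}\le f_0/\beta$. So $\mathcal D_{\alpha\beta}(G',\hat\mu)\le\mathcal D_\alpha(G,\hat\mu)/\beta$. Apply Lemma 1, using safety when $e_m=2d$.

b) Write $\hat R=R(\delta_{\hat\mu},\cdot)$ and $R^*=R(\delta^*,\cdot)$, and let $\beta=G(\hat R>R^*)$. If $\beta>0$, apply a) to the conditional law $G'$ on this set. Since $\operatorname{mmse}(G')\le R(\delta^*,G')$ and $\beta\log(1/\beta)\le1$,
$$\int(\hat R-R^*)_+\,dG\le C\sqrt d\,\log(e/\alpha)+e_m .$$
This also holds if $\beta=0$. Safety gives $\hat R^2-R^{*2}\le4d(\hat R-R^*)_+$, and optimality of $\delta^*$ gives $\int\hat R\,dG\ge\int R^*dG$. The variance bound follows. ∎
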